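# THE COMPLEXITY OF COHERENTLY ORIENTED VARIATIONAL INEQUALITIES OVER PROJECTED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Affine variational inequalities over polyhedra described by linear inequalities with auxiliary variables are studied. By a theorem of Robinson, such a problem has exactly one solution for every constant term if and only if its matrix is coherently oriented. It is shown that computing this solution is complete for the class PromiseUEOPL, and that the associated total search problem is complete for UEOPL. If the polyhedron is given by a separation oracle, $2^{\Omega(\sqrt d)}$ calls are necessary in dimension $d$. A bound of the same type is proved for smooth complementarity problems with $P$-matrix Jacobians. In all results the numbers involved have polynomial encoding length but may be exponentially large. The hardness result does not cover polyhedra listed without auxiliary variables.

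**Key Words:** Variational inequality problem, coherent orientation, strong regularity, unique end of potential line, oracle complexity.

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^d$ and a function $F:\mathbb R^d\to\mathbb R^d$, the variational inequality problem VIP$(X,F)$ asks for a point $w^*\in X$ with

$$F(w^*)^T(w-w^*)\ge 0\qquad\text{for all }w\in X. \tag{1}$$

We write AVI$(X,M,q)$ if $X$ is a polyhedron and $F(w)=Mw+q$.

Much of the theory of nonmonotone problems rests on the signs of certain determinants. Robinson [19] proved that AVI$(X,M,q)$ is uniquely solvable for all $q$ exactly when $M$ is coherently oriented on the faces of $X$, and Cao and Ferris [5] gave a finite pivotal method for this class. Facchinei, Fischer and Kanzow [7] brought the same signs into the analysis of Newton methods. They rewrote the KKT-conditions of (1) as a system $\Phi=0$, where, for $X=\mathbb R^n_+$,

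$$\Phi(x,z):=\Big(F(x)-z,\ \big(\sqrt{x_i^2+z_i^2}-x_i-z_i\big)_{i=1}^n\Big),\qquad \Psi:=\tfrac12\|\Phi\|^2 .$$

Their extended strong regularity (ESR) condition carries coherent orientation over to arbitrary points. Where it holds, all generalized Jacobians of $\Phi$ are nonsingular, and a stationary point of $\Psi$ is a solution. The regularity theory has since been extended to nonpolyhedral sets, see, e.g., [3, 17].

These conditions were developed with efficient algorithms in mind. We ask whether they make the problem tractable when they hold everywhere, as monotonicity does for affine problems.

The appropriate complexity class is UEOPL (unique end of potential line), introduced by Fearnley, Gordon, Mehta and Savani [9]. It contains the $P$-matrix linear complementarity problem, and its promise version is hard under cryptographic assumptions [4, 14]. To our knowledge, the complete problems in the literature, such as the one-permutation discrete contraction problem of [9], take Boolean circuits as input. We show that Robinson's class gives a complete problem whose input consists of matrices and vectors. The feasible set is a *projected polyhedron*

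$$X=\{w\in\mathbb R^d\mid Bw+B'y\ge c\ \text{ for some } y\} \tag{2}$$

with rational $B,B',c$. Our results are as follows.

(a) Solving AVI$(X,M,q)$ over a set (2), under the promise that $M$ is coherently oriented on $X$, is PromiseUEOPL-complete. Without the promise, it is UEOPL-complete to find either a solution or a constant term with two solutions (Theorem 6.2).

(b) If $X$ is accessible only through a separation oracle, every randomized algorithm needs $2^{\Omega(\sqrt d)}$ calls on some coherently oriented problem whose data and facets have polynomial encoding length (Theorem 5.3).

(c) There are smooth complementarity problems in $\mathbb R^n$ for which ESR holds at every point, with constants of size $2^{\pm\mathrm{poly}(n)}$, and for which every randomized algorithm needs $2^{\Omega(\sqrt n)}$ evaluations of $F$ and its derivatives (Theorem 3.4).

Two restrictions should be noted. Our hardness proof needs the auxiliary variables in (2), so it does not settle the complexity of the $P$-matrix linear complementarity problem. Moreover, the instances are badly conditioned, and algorithms that are polynomial in a condition number are not excluded.

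Hiding a long path in a continuous map goes back to Hirsch, Papadimitriou and Vavasis [13]; see [14] for local optimization. Such constructions control the solutions of one equation. Coherent orientation requires uniqueness for every constant term, and hence a determinant sign on every face. A global promise of this kind can destroy oracle hardness, as it does for contractions in the maximum norm [6].

The paper is organized as follows. Section 2 contains the definitions. In Section 3 we build a smooth map whose leading principal minors are controlled on a nested family of sets, and we convert this into a global orientation property by a change of variables. Section 4 represents piecewise linear interpolants by linear programs while keeping control of the directions of all faces. Section 5 gives the hardness results for polyhedra, and Section 6 proves membership in UEOPL.

**Notation.** We use Euclidean norms. The projection onto a closed convex set $W$ is $\Pi_W$, the Jacobian of $f$ is $f'$, and $\mathbf 1$ is the vector of ones. The span of the first $k$ unit vectors $e_1,\dots,e_k$ is $E_k$. Scalar functions act on vectors componentwise, and the empty matrix has determinant $1$.

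The *size* of a rational object is its encoding length. A positive number is *moderate* if the absolute value of its logarithm is bounded by a polynomial in the size of the data at hand. A "sufficiently small moderate" parameter is a power of two, computed from bounds on the quantities fixed before it. We make only a bounded number of such choices in succession. They usually rely on the estimate

$$|\det Y-\det Y'|\le k\,\|Y-Y'\|\max\{\|Y\|,\|Y'\|\}^{k-1},\qquad Y,Y'\in\mathbb R^{k\times k}. \tag{3}$$

## 2 Coherent Orientation and Unique Lines

Let $X$ be a nonempty polyhedron. If the columns of $Z$ form a basis of the subspace parallel to a nonempty face of $X$, the *orientation* of $M$ on this face is the sign of $\det Z^TMZ$. The matrix $M$ is *coherently oriented* on $X$ if all these signs are equal and nonzero. The *normal map* is

$$N(z):=M\Pi_X(z)+z-\Pi_X(z).$$

The map $z\mapsto\Pi_X(z)$ is a bijection between the solutions of $N(z)=-q$ and those of AVI$(X,M,q)$.

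**Theorem 2.1 (Robinson [19])** *The map $N$ is a homeomorphism of $\mathbb R^d$ if and only if $M$ is coherently oriented on $X$.*

An injective piecewise affine map of $\mathbb R^d$ into itself is a homeomorphism, since its range is closed and, by invariance of domain, open. Hence answers of type (A2) below exist exactly when coherent orientation fails.

**Definition 2.2** *The problem* UniqueAVI *is the following. Given rational $M$, $q$ and a nonempty set (2), find*

*(A1) a solution of AVI$(X,M,q)$, or*

*(A2) a vector $q'$ and two distinct solutions of AVI$(X,M,q')$.*

We recall the problem UniqueEOPL from [9]. Its input consists of Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\{0,\dots,2^L-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. One has to find one of the following:

* (U1) a point $a$ with $P(S(a))\ne a$;
* (UV1) a point $a\neq S(a)$ with $P(S(a))=a$ and $V(S(a))\le V(a)$;
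* (UV2) a point $a\ne0$ with $S(P(a))\ne a$;
* (UV3) distinct points $a\ne S(a)$, $b\ne S(b)$ with $V(a)=V(b)$ or $V(a)<V(b)<V(S(a))$.

The last three answers, like (A2), are called *violations*. UEOPL consists of the search problems that reduce to UniqueEOPL in polynomial time. PromiseUEOPL is defined in the same way from the instances without violations. A reduction is *promise-preserving* if it maps instances without violations to instances without violations.

A simpler model will be more convenient. Put $T:=2^L-1$, and identify bit strings with *labels* in $\{-3,3\}^m$. A *line* is any sequence of labels $v=(v_0,\dots,v_{T+1})$ in which $v_0$ is the label of the string $0$. Its *oracle* receives a pair $(i,a)$ with $0\le i\le T$. It returns $v_{i+1}$ if $a=v_i$, and "no" otherwise. This is essentially the verifiable line of [4], and the next two lemmas are variants of known facts [9, 14].

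**Lemma 2.3** *From an instance of* UniqueEOPL *one can construct in polynomial time a test that accepts or rejects pairs $(i,a)$, and a circuit $O$, with the following properties.*

*(a) The pair $(0,v_0)$ is accepted. If $(i,a)$ is accepted, then $O(i,a)$ is a label accepted at index $i+1$. Otherwise $O(i,a)$ is "no".*

*(b) A label accepted at index $T$, or two labels accepted at the same index, yield an answer to the instance.*

*(c) If the instance has no violations, then $O$ is the oracle of a line.*

**Proof.** Call $a$ terminal if it is of type (U1) or (UV1). Accept $(i,a)$ if $V(a)\le i$ and either $a$ is terminal or $i<V(S(a))$. For an accepted pair let $O(i,a):=a$ if $(i+1,a)$ is accepted, and $O(i,a):=S(a)$ otherwise.

(a) The point $0$ is terminal or satisfies $V(S(0))>0$. Suppose that $(i,a)$ is accepted and $(i+1,a)$ is not. Then $b:=S(a)$ satisfies $V(b)=i+1$ and $P(b)=a\ne b$. If $b$ is not terminal, then $P(S(b))=b$. This forces $S(b)\ne b$, and therefore $V(S(b))>i+1$. So $(i+1,b)$ is accepted in either case.

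(b) A label accepted at $T$ is terminal. Two nonterminal labels accepted at the same index form an answer (UV3).

(c) Let $a\ne0$ be a point not fixed by both $S$ and $P$, and put $b:=P(a)$. Then $S(b)=a\ne b$, the point $b$ is not terminal, and $V(b)<V(a)$. By descent, $a$ lies on the path $0,S(0),\dots$ that ends at the first terminal point. Thus all accepted labels lie on this path. Since $V$ increases strictly along it, exactly one label is accepted at each index. $\square$

**Lemma 2.4** *Let $L=m\ge3$. A randomized algorithm that finds $v_T$ with probability at least $1/2$ for every line makes at least $2^{m-3}$ oracle queries in the worst case.*

**Proof.** Suppose it makes fewer. Count its output as a further query at index $T$, so that there are $k\le2^{m-3}$ queries. Choose $v_1,\dots,v_{T+1}$ independently and uniformly. Call a query a guess if the label at its index has not yet been revealed. Before the first correct guess, only labels with index at most $k<T$ are revealed, and each guess is correct with conditional probability at most $1/(2^m-k)$. The probability of success is therefore at most $k/(2^m-k)\le1/7$. $\square$

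## 3 Smooth Problems That Are Regular Everywhere

Fix a line $v$ and put $n:=mL$. In this section "moderate" refers to $n$, and no parameter depends on $v$.

### 3.1 A map with nested triangular Jacobians

The following construction is a smooth counterpart of the pebbling arguments in [1, 9]. Let $\sigma(t)$ be $0$ for $t\le0$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ for $t\ge1$. Define

$$\rho(t):=\sigma(2-t)+\sigma(t-4),\qquad s(t):=\int_0^t\sigma(2-|r|)\,dr .$$

These are $C^2$-functions. We have $\rho=1$ outside $(1,5)$ and $\rho=0$ on $[2,4]$. The function $s$ is nondecreasing and bounded by $3/2$ in absolute value. It equals the identity on $[-1,1]$, and $s'=0$ outside $(-2,2)$.

Write $\xi=(u_1,\dots,u_L)\in\mathbb R^n$ with blocks $u_j\in\mathbb R^m$. Starting from $i_L:=0$ and $t_L:=1$, define for $j=L,\dots,1$

$$k_j:=i_j+2^{j-1},\qquad d_j:=\|u_j-v_{k_j}\|^2,\qquad t_{j-1}:=\sigma(3t_j)\rho(d_j),\qquad i_{j-1}:=\begin{cases}k_j&\text{if }d_j<3,\\ i_j&\text{otherwise.}\end{cases}$$

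Then set

$$H_j(\xi):=\sigma(3t_j-2)\Big[\sigma(7-d_j)\,v_{k_j}+\big(1-\sigma(7-d_j)\big)\,t_0\,v_{i_0+1}\Big], \tag{4}$$

$$H:=(H_1,\dots,H_L),\qquad f(\xi):=s\big(\xi-H(\xi)\big).$$

Block $j$ is meant to store $v_{k_j}$. As long as it does not, the lower blocks compute this label. Let $\xi^*$ be the vector whose $j$th block is $v_{2^L-2^{j-1}}$. Its first block is $v_T$.

**Proposition 3.1** *The following statements hold.*

*(a) The map $f$ is a $C^2$-function. Together with its first two derivatives it is bounded by a moderate number $\Lambda$.*

*(b) For any $\xi$, the restriction of $f$ to a neighbourhood of $\xi$ is determined by $L+1$ oracle queries. For rational $\xi$, these queries allow $f(\xi)$ to be computed to any given number of bits in polynomial time.*

*(c) If $\|\Pi_{E_k}f(\xi)\|<1$, then the $k$th leading principal minor of $f'(\xi)$ equals $1$.*

*(d) If $\|\xi-\xi^*\|<1$, then $f(\xi)=\xi-\xi^*$.*

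**Proof.** (a) We claim that near any point $\bar\xi$ the map $H$ is given by (4) with all indices frozen at their values at $\bar\xi$. This is clear if no $d_l$ equals $3$ at $\bar\xi$. Otherwise take the largest such $l$. Near $\bar\xi$ the indices $k_l,\dots,k_L$ are constant and $\rho(d_l)=0$. Hence $t_{l-1}=\dots=t_0=0$, and the remaining indices have no influence on (4). This proves the claim.

The functions $\rho(d_j)$ and $\sigma(7-d_j)$ are constant where $d_j\ge7$, so their first two derivatives with respect to $u_j$ are bounded by an absolute constant. The chain rule bounds those of $t_j$ by $2^{O(L)}$, which gives (a).

(b) Query $(0,v_0)$. For $j=L,\dots,1$, query $(k_j,a)$, where $a$ is a label nearest to $u_j$. A positive answer gives $v_{k_j}$ and $d_j$. A negative answer implies $d_j\ge9$, and then $v_{k_j}$ is not needed near $\xi$. The label $v_{i_0+1}$ is one of the answers. The indices are computed exactly, and the remaining operations can be carried out with polynomially many bits.

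(c) We show by induction on $j$ that

$$\|u_l-H_l(\xi)\|<1\ \text{ for all }l<j\quad\Longrightarrow\quad H_j(\xi)=\sigma(3t_j-2)\,v_{k_j}. \tag{5}$$

This is immediate if $t_j\le2/3$ or $d_j\le6$. Otherwise $t_{j-1}=1$ and $i_{j-1}=i_j$. If $1\le l<j$ and $t_l=1$, the induction hypothesis gives $H_l(\xi)=v_{k_l}$. Therefore $d_l<1$, $t_{l-1}=1$ and $i_{l-1}=i_l+2^{l-1}$. Applying this for $l=j-1,\dots,1$, we find $t_0=1$ and $i_0+1=i_j+2^{j-1}=k_j$. Now (4) yields (5).

Let coordinate $k$ belong to block $j$. Under the assumption of (c), the first $k$ components of $f$ and of $\xi-H(\xi)$ coincide near $\xi$. The premise of (5) then holds in a neighbourhood of $\xi$ for each of the blocks $1,\dots,j$. The right-hand side of (5) depends only on higher blocks. Thus the leading $k\times k$ submatrix of $f'(\xi)$ is upper triangular with unit diagonal.

(d) For $j=L,\dots,1$ we obtain successively $k_j=2^L-2^{j-1}$, $d_j<1$ and $t_{j-1}=1$. Hence $H(\xi)=\xi^*$. $\square$

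### 3.2 From leading minors to orientations

A *sign basis* is a matrix $Z$ with $n$ rows whose columns are nonzero vectors in $\{0,\pm1\}^n$ with disjoint supports. Its range is a *sign subspace*. Every subspace defined by equations of the forms $x_i=0$ and $x_i=\pm x_j$ is a sign subspace. The next lemma moves all sign subspaces of dimension $k$ close to the single subspace $E_k$, simultaneously for all $k$.

**Lemma 3.2** *For a moderate $\delta>0$ one can compute in polynomial time a nonsingular rational matrix $C$ with $\|C\|\le1$ such that $\|\Pi_{CU}-\Pi_{E_k}\|\le\delta$ for every $k$ and every sign subspace $U$ of dimension $k$.*

**Proof.** Let $K:=2n^{2n}$ and $Y:=(K^{ij})_{i,j=1}^n$. Let $Z$ be a sign basis with $k\ge1$ columns and supports $S_1,\dots,S_k$. The determinant of the upper $k\times k$ block of $YZ$ is a sum of at most $n^{2n}$ terms

$$\pm K^{\pi(1)j_1+\dots+\pi(k)j_k},$$

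where $\pi$ is a permutation and $j_l\in S_l$. By the rearrangement inequality the largest exponent occurs exactly once. Hence the determinant is a nonzero integer. In particular, $Y$ is nonsingular.

By Cramer's rule, the range of $YZ$ is the range of a matrix $\binom{I}{Q}$, where the entries of $Q$ have a moderate bound independent of $Z$. Put $C:=\mathrm{diag}(\tau,\tau^2,\dots,\tau^n)\,Y$ with $0<\tau<1$. The range of $CZ$ is that of $\binom{I}{\tilde Q}$, where each entry of $\tilde Q$ is the corresponding entry of $Q$ times a positive power of $\tau$. The distance between the two projections in the statement is at most $\|\tilde Q\|$. A sufficiently small moderate $\tau$ gives the result. $\square$

We apply the lemma with $\delta\le1/(8n(\Lambda+1)^n)$. We then choose moderate powers of two

$$c_0\ge\|C^{-1}\|,\qquad \eta\le\frac1{4nc_0},\qquad R\ge3\sqrt n\,c_0+1,\qquad \kappa\ge c_0^4(R+2),$$

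and define

$$A:=C^TC,\qquad x^*:=C^{-1}\xi^*,\qquad \mu:=c_0^{-2n},\qquad \gamma(x):=\kappa\,s\big(C^Tf(Cx)/\eta\big).$$

Let $\mathcal B$ be the closed ball of radius $\eta$ about $x^*$. Its points satisfy $\|x\|<R$.

**Proposition 3.3** *(a) For every $x\in\mathbb R^n$, every sign basis $Z$ and every diagonal matrix $\Theta$ with entries in $\{0,1\}$,*

$$\det Z^TA\big(I+\Theta\gamma'(x)\big)Z\ \ge\ \mu. \tag{6}$$

*(b) Let $\Delta$ be an upper semicontinuous set-valued map on $\mathcal B$ whose values are nonempty, compact, convex and contained in the ball of radius $2$ about the origin. Then $0\in A(x+\gamma(x))+\Delta(x)$ for some $x\in\mathcal B$.*

**Proof.** (a) Write $f$ and $f'$ for the values at $Cx$. We have $\Theta\gamma'(x)=DC^Tf'C$, where $D$ is a nonnegative diagonal matrix and $D_{jj}>0$ implies $|(C^Tf)_j|<2\eta$. Let $U$ be the range of $Z$, so that $\Pi_{CU}=CZ(Z^TAZ)^{-1}Z^TC^T$. Using $\det(I+YY')=\det(I+Y'Y)$ and the expansion in principal minors, which is also the tool in [7, Theorem 3.4], we obtain

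$$\frac{\det Z^TA(I+\Theta\gamma'(x))Z}{\det Z^TAZ}=\det\big(I+DC^Tf'\,\Pi_{CU}C\big)=\sum_J\det D_{JJ}\,\det\big(C_J^Tf'\,\Pi_{CU}C_J\big). \tag{7}$$

Here $J$ runs over the subsets of $\{1,\dots,n\}$, and $C_J$ consists of the corresponding columns of $C$. The empty set contributes $1$, and $\det Z^TAZ\ge\mu$. It suffices to show that no term in (7) is negative.

Let $k:=|J|\ge1$ and $\det D_{JJ}>0$. If $k>\dim U$, the term vanishes. So assume $k\le\dim U$, and let $\Pi_J$ be the projection onto the range of $C_J$. The smallest singular value of $C_J$ is at least $1/c_0$, and thus

$$\|\Pi_Jf\|\le c_0\|C_J^Tf\|\le2\sqrt n\,c_0\eta\le\tfrac12 .$$

Coordinate subspaces are sign subspaces. Lemma 3.2 therefore gives $\|\Pi_{E_k}f\|\le\frac12+\delta\Lambda<1$. By Proposition 3.1 (c), the matrix

$$Y:=\Pi_{E_k}f'\,\Pi_{E_{\dim U}}\Pi_{E_k}+I-\Pi_{E_k}$$

has determinant $1$. The matrix $Y':=\Pi_Jf'\,\Pi_{CU}\Pi_J+I-\Pi_J$ satisfies $\|Y-Y'\|\le(3\Lambda+1)\delta$, and both matrices have norm at most $\Lambda+1$. Hence $\det Y'>0$ by (3). Since

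$$\det\big(C_J^Tf'\,\Pi_{CU}C_J\big)=\det(C_J^TC_J)\det Y',$$

the term is positive.

(b) By Proposition 3.1 (d) and $\|C\|\le1$, we have $\gamma(x)=(\kappa/\eta)A(x-x^*)$ on $\mathcal B$. The required inclusion is therefore equivalent to

$$x\in x^*-(\eta/\kappa)A^{-2}\big(Ax+\Delta(x)\big).$$

The right-hand side is contained in $\mathcal B$ by the choice of $\kappa$, so Kakutani's theorem applies. $\square$

We can now state the result for complementarity problems.

**Theorem 3.4** *For $n=m^2$, $m\ge3$, there is a family of $C^2$-functions $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(a) The norms of $F(0)$ and of the first two derivatives of $F$ are at most $2^{\mathrm{poly}(n)}$. All principal minors of $F'(x)$ are at least $2^{-\mathrm{poly}(n)}$ for all $x$.*

*(b) The problem VIP$(\mathbb R^n_+,F)$ has a unique solution, and the ESR condition of [7] holds at every point. Consequently all generalized Jacobians of $\Phi$ are nonsingular, and the KKT-point is the only stationary point of $\Psi$.*

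*(c) Suppose a randomized algorithm has access to values of $F$ and its derivatives and, for each $F$ in the family, finds with probability at least $1/2$ a point within distance $1$ of the solution. Then it needs at least $2^{m-3}/(m+1)$ evaluations in the worst case.*

**Proof.** Take $L=m$. For each line put $F(x):=A\big(x-R\mathbf 1+\gamma(x-R\mathbf 1)\big)$. Part (a) follows from Proposition 3.1 (a) and from (6) with $\Theta=I$.

By Proposition 3.3 (b) with $\Delta=\{0\}$, the map $F$ has a zero in $R\mathbf 1+\mathcal B\subseteq\mathbb R^n_+$. A map whose Jacobian is a $P$-matrix everywhere is a $P$-function [10, 18], so there is no other solution. For $X=\mathbb R^n_+$, the determinants in the ESR condition have the signs of principal minors of $F'(x)$, see [7, Lemma 2.4 and Definition 3.3]. They are thus all positive. The remaining assertions of (b) follow from [7, Theorem 3.4 and Proposition 4.2].

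If $x$ is within distance $1$ of the solution, then $\|C(x-R\mathbf 1)-\xi^*\|<3$, which reveals $v_T$. Part (c) now follows from Proposition 3.1 (b) and Lemma 2.4. $\square$

## 4 Interpolation by Linear Programs

We want to store $\gamma$ in the boundary of a polyhedron. Every kink of the functions used for this purpose creates a face, and (6) is available only on sign subspaces. We therefore need a model of computation in which all kinks have normals $e_i$ or $e_i\pm e_j$.

Let $\mathcal Q:=[-2^\ell,2^\ell]^n$ with $\ell\ge1$. The hyperplanes on which $2z_i$ or $z_i\pm z_j$ $(i\ne j)$ is an integer divide $\mathcal Q$ into closed $n$-dimensional polytopes, which we call *cells*.

A *max-program* is a sequence of functions $y_1(z),\dots,y_K(z)$ with

$$y_k=\max\{\alpha_k,\beta_k\},$$

where each of $\alpha_k,\beta_k$ is an integer, or an integer plus or minus one of $z_1,\dots,z_n,y_1,\dots,y_{k-1}$. Minima and absolute values can be expressed in this way, up to sign. By induction, on each cell every $y_k$ is an integer constant or an integer plus or minus one coordinate.

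Next we fix the interpolation. Put $r_i:=\mathrm{dist}(z_i,2\mathbb Z)$. For $\theta\in(0,1)$, let $z^\theta$ arise from $z$ by rounding $z_i$ to the nearest odd integer if $r_i>\theta$, and to the nearest even integer otherwise. For $\Gamma:\mathcal Q\cap\mathbb Z^n\to\mathbb R$ define

$$\hat\Gamma(z):=\int_0^1\Gamma(z^\theta)\,d\theta .$$

On each unit cube this is a Lovász extension [16]. Equivalently, it is the continuous piecewise linear interpolant of $\Gamma$ on the triangulation $J_1$ of [21], whose simplices are obtained by fixing a unit cube and an ordering of the $r_i$. Each cell lies in one simplex. On a simplex, the $i$th partial derivative of $\hat\Gamma$ is the difference quotient of $\Gamma$ along an edge of the simplex parallel to $e_i$.

**Lemma 4.1** *Given a Boolean circuit that computes $\Gamma:\mathcal Q\cap\mathbb Z^n\to\mathbb Z$ in binary, one can construct in polynomial time a max-program and integers $a_k$ with $\hat\Gamma=\sum_ka_ky_k$ on $\mathcal Q$.*

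**Proof.** For each coordinate $z_i$ compute

$$\tau_1:=z_i,\qquad \tau_{l+1}:=|\tau_l|-2^{\ell-l}\quad(1\le l<\ell),\qquad \tau_{\ell+1}:=|\tau_\ell|-2. \tag{8}$$

Let $\chi(z)$ be the vector of all numbers $\min\{1,\max\{0,\pm\tau_l\}\}$, for all $i$ and $l$. At an integer point, $\chi$ is a bit vector that records the signs $-1$, $0$, $1$ of the $\tau_l$. Since $|\tau_\ell|\le2$, the last two signs determine $\tau_\ell$, and (8) can then be solved backwards. So an integer point $z$ can be computed from $\chi(z)$.

Between consecutive integers, $\tau_l$ is affine with slope $\pm1$, and it takes an even value at the even endpoint. On such an interval each associated component of $\chi$ is thus identically $0$, identically $1$, or equal to $r_i$. Consequently,

$$\chi_k(z)>\theta\iff\chi_k(z^\theta)=1\qquad\text{for all }k\text{ and }\theta\in(0,1). \tag{9}$$

Let $\beta$ be computed by a monotone circuit. Replacing AND and OR by min and max gives a function $\tilde\beta$ on the unit cube with values in $[0,1]$. Minima and maxima commute with thresholding, so (9) implies

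$$\tilde\beta(\chi(z))=\int_0^1\beta(\chi(z^\theta))\,d\theta .$$

It remains to write $\Gamma$ as an integer combination of polynomially many small monotone circuits in $\chi$.

By binary expansion it suffices to treat one Boolean circuit $\beta$. Here we use the slice functions of Berkowitz [2]. Let $\mathrm{Th}_k$ be the monotone function "at least $k$ inputs equal $1$", which has monotone circuits of polynomial size. Then

$$\beta=\sum_{k\ge0}\Big[\big(\mathrm{Th}_{k+1}\vee(\mathrm{Th}_k\wedge\beta)\big)-\mathrm{Th}_{k+1}\Big].$$

In the $k$th term, $\beta$ matters only on inputs with exactly $k$ ones. On these, the negation of an input bit equals $\mathrm{Th}_k$ of the other bits. Moving all negations to the inputs and making this replacement gives the required monotone circuit. $\square$

We call a max-program *complete* if it contains all functions $r_i$ and $\max\{r_i,r_j\}$, up to signs and additive constants. Since $r_i=1-\big||\tau_\ell|-1\big|$, every program can be completed by polynomially many steps.

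The first part of the next lemma uses geometrically decreasing weights to enforce the gates of a circuit; see [8, 12] for related constructions.

**Lemma 4.2** *Consider a max-program, a number $W>0$, and $g^0:=W\sum_k4^{K-k+1}y_k$.*

*(a) Let $|a_k|\le W$ and $c_k:=W4^{K-k+1}+a_k$ for all $k$. Then*

$$g^0(z)+\sum_ka_ky_k(z)=\min\Big\{\sum_kc_k\bar y_k\ \Big|\ \bar y_k\ge\alpha_k(z,\bar y),\ \bar y_k\ge\beta_k(z,\bar y)\text{ for all }k\Big\}. \tag{10}$$

*In particular, this function is convex, and its epigraph has the form (2) with data of polynomial size.*

*(b) If the program is complete, then $g^0+\hat\Gamma$ is convex on $\mathcal Q$ for every $\Gamma$ with $4n\max|\Gamma|\le W$.*

**Proof.** (a) The weights are positive and satisfy $c_k>\sum_{l>k}c_l$. Let $\bar y$ be feasible in (10), and put

$$\delta_k:=\bar y_k-\max\{\alpha_k(z,\bar y),\beta_k(z,\bar y)\}\ge0,\qquad \epsilon_k:=\bar y_k-y_k(z).$$

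Then $|\epsilon_k-\delta_k|\le\max_{l<k}|\epsilon_l|$. By induction, $|\epsilon_k|\le\sum_{l\le k}\delta_l$ and $\epsilon_k\ge\delta_k-\sum_{l<k}\delta_l$. Therefore

$$\sum_kc_k\epsilon_k\ge\sum_k\delta_k\Big(c_k-\sum_{l>k}c_l\Big)\ge0,$$

and the feasible point $\bar y=y(z)$ is optimal.

(b) It suffices to check that the normal derivative has a nonnegative jump across each common facet of two cells. If both cells lie in the same simplex, this follows from the convexity of $g^0$. Otherwise one of the functions $r_i$ or $\max\{r_i,r_j\}$ has a jump of absolute value at least $1$ across the facet. Since $g^0\pm Wy_k$ is convex for all $k$ by (a), the jump of $g^0$ is at least $W$. The jump of $\hat\Gamma$ has absolute value at most $4\sqrt n\max|\Gamma|\le W$. $\square$

## 5 Hardness over Polyhedra

### 5.1 The construction

Let $h:=2^{-\ell}R$. By Proposition 3.1 (b), we can fix a polynomial-time algorithm which, for $z\in\mathcal Q\cap\mathbb Z^n$, makes $L+1$ oracle queries and returns integer multiples $\Gamma_1(z),\dots,\Gamma_n(z)$ of $h^2$ with

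$$|\Gamma_j(z)-\gamma_j(hz)|\le h^2 .$$

We arrange that $|\Gamma_j(z)|\le2\kappa$ whatever answers it receives. Put $\hat\gamma_j(x):=\hat\Gamma_j(x/h)$ on $[-R,R]^n$. From now on, cells are understood to be scaled by $h$.

For the oracle of a line, the errors $\|\hat\gamma-\gamma\|$ and $\|\hat\gamma'-\gamma'\|$ on each cell are at most $h$ times a moderate number independent of $h$. By (3) and (6), a sufficiently small moderate $h$ therefore guarantees

$$\|\hat\gamma-\gamma\|\le1,\qquad \det Z^TA(I+\Theta\hat\gamma')Z\ge\mu/2 \tag{11}$$

on every cell, for all $Z$ and $\Theta$ as in Proposition 3.3.

Take any complete max-program and any integer $W\ge8n\kappa$. From here on, "moderate" refers also to their sizes. Define

$$g(x):=g^0(x/h),\qquad g_j:=g+\hat\gamma_j\quad(j=1,\dots,n).$$

By Lemma 4.2 these functions are convex on $[-R,R]^n$, for any oracle. Hence

$$X:=\big\{(x,o,b)\in[-R,R]^n\times\mathbb R^n\times\mathbb R^n\ \big|\ b_j\ge g(x),\ \ b_j+o_j\ge g_j(x)\ \ (j=1,\dots,n)\big\} \tag{12}$$

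is a polyhedron. Let $\Omega\ge1$ be a moderate bound, valid for any oracle, on the values and gradients of $g$, $g_j$ and $\hat\gamma_j$. We set

$$M:=\begin{pmatrix}A&A&0\\0&\varepsilon I&0\\0&0&\varepsilon'I\end{pmatrix},\qquad q:=\begin{pmatrix}0\\p\mathbf 1\\2p\mathbf 1\end{pmatrix},\qquad p:=\frac1{4n\Omega}.$$

**Proposition 5.1** *There are moderate $\varepsilon,\varepsilon'>0$, computable without oracle queries, such that the following holds for the oracle of every line.*

*(a) The matrix $M$ has positive orientation on every nonempty face of $X$.*

*(b) The unique solution $(x,o,b)$ of AVI$(X,M,q)$ satisfies $\|Cx-\xi^*\|<1$. In particular, the signs of the first $m$ components of $Cx$ give $v_T$.*

**Proof.** (a) Let $(\bar x,\bar o,\bar b)$ be a relative interior point of a face, and put

$$I_1:=\{j\mid\bar b_j=g(\bar x)\},\qquad I_2:=\{j\mid\bar b_j+\bar o_j=g_j(\bar x)\}.$$

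Near $\bar x$, each of $g$ and $g_j$ is the maximum of its affine pieces on the cells containing $\bar x$. The subspace parallel to the face thus consists of all $(x,o,b)$ such that $x_i=0$ whenever $|\bar x_i|=R$, and

$$b_j=\nabla g^Tx\quad(j\in I_1),\qquad b_j+o_j=\nabla g_j^Tx\quad(j\in I_2) \tag{13}$$

for the gradients on every cell containing $\bar x$.

Any two of these cells are joined by a chain of such cells in which neighbours share a facet. Across a facet, a gradient changes by a multiple of $e_i$ or $e_i\pm e_k$. Hence the subspace is described by (13) for one fixed cell, together with the requirement that $x$ lie in a certain sign subspace. Let $Z$ be a sign basis of the latter, and let $\hat\gamma'$ be the Jacobian on the fixed cell.

Let $\Theta$ be the diagonal indicator matrix of $I_1\cap I_2$, and let $E$ consist of the unit vectors $e_j$ with $j\notin I_1\cap I_2$. The subspace is parametrized bijectively by $(\zeta,\omega,\beta)$ through

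$$x=Z\zeta,\qquad o=\Theta\hat\gamma'Z\zeta+E\omega,\qquad b_{I_1\cup I_2}=Y\binom\zeta\omega ,$$

where $\beta$ collects the remaining components of $b$. The matrix $Y$ is read off from (13) and has a moderate norm bound. Since $\Theta E=0$, the restriction of the bilinear form of $M$ to the subspace has a block diagonal matrix in these parameters. Its blocks are

$$\begin{pmatrix}Z^TA(I+\Theta\hat\gamma')Z+\varepsilon Z^T\hat\gamma'^T\Theta\hat\gamma'Z&\ Z^TAE\\0&\varepsilon I\end{pmatrix}+\varepsilon'Y^TY\qquad\text{and}\qquad\varepsilon'I. \tag{14}$$

By (3) and (11), for a sufficiently small moderate $\varepsilon\le p/(3\Omega)$ the upper left block of the triangular matrix in (14) has determinant at least $\mu/4$. The triangular matrix then has determinant at least $\varepsilon^n\mu/4$. A sufficiently small moderate $\varepsilon'\le\varepsilon$ keeps the determinant positive. All bounds are uniform over faces and lines.

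(b) Uniqueness follows from (a) and Theorem 2.1. For $x\in\mathcal B$ define

$$\nu_j(x):=p+\varepsilon\hat\gamma_j(x),\qquad \lambda_j(x):=2p+\varepsilon'g(x)-\nu_j(x).$$

These numbers are positive, and $\lambda_j+\nu_j\le7p/3$. By (11) and the choice of $p$, the map

$$\Delta(x):=A\big(\hat\gamma(x)-\gamma(x)\big)+\sum_j\big(\lambda_j(x)\,\partial g(x)+\nu_j(x)\,\partial g_j(x)\big)$$

satisfies the assumptions of Proposition 3.3 (b). So there is a point $\bar x\in\mathcal B$ with

$$0\in A\big(\bar x+\hat\gamma(\bar x)\big)+\sum_j\big(\lambda_j\,\partial g(\bar x)+\nu_j\,\partial g_j(\bar x)\big), \tag{15}$$

where $\lambda_j$ and $\nu_j$ are evaluated at $\bar x$. Put $\bar w:=(\bar x,\hat\gamma(\bar x),g(\bar x)\mathbf 1)\in X$. For $w=(x,o,b)\in X$ we have

$$(M\bar w+q)^T(w-\bar w)=\big(\bar x+\hat\gamma(\bar x)\big)^TA(x-\bar x)+\sum_j\lambda_j\big(b_j-g(\bar x)\big)+\sum_j\nu_j\big(b_j+o_j-g_j(\bar x)\big).$$

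This is nonnegative by (12), the subgradient inequality and (15). Thus $\bar w$ is the solution, and $\|C\bar x-\xi^*\|\le\eta<1$. $\square$

### 5.2 Consequences

**Lemma 5.2** *For any oracle, the set (12) is described by linear inequalities each of which has polynomial size. There is a deterministic polynomial-time separation procedure for it that makes at most $(n+1)(L+1)$ oracle queries per call.*

**Proof.** The inequalities are the bounds on $x$ and those obtained from the affine pieces of $g$ and $g_j$. Given $(x,o,b)$, first test the bounds. Then choose a cell containing $x$ by a lexicographic rule and compute the pieces on it. This requires the values of the $\Gamma_j$ at the $n+1$ vertices of one simplex. By convexity the pieces are minorants that are exact at $x$. They either confirm membership or give a violated valid inequality. $\square$

**Theorem 5.3** *For $d=3m^2$, $m\ge3$, there are $M$ and $q$ of size $\mathrm{poly}(d)$ and a family of polyhedra $X\subseteq\mathbb R^d$ with the following properties. Each $X$ is defined by inequalities of size $\mathrm{poly}(d)$ each, and $M$ is coherently oriented on it. For suitable separation oracles, every randomized algorithm that solves AVI$(X,M,q)$ with probability at least $1/2$ for all members of the family makes at least*

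$$\frac{2^{m-3}}{(m^2+1)(m+1)}=2^{\Omega(\sqrt d)}$$

*calls in the worst case.*

**Proof.** Take $L=m$, $W=8n\kappa$, and a complete max-program of polynomial size that does not depend on the line. Then $M$ and $q$ do not depend on the line either. Combine Proposition 5.1 with Lemmas 5.2 and 2.4. $\square$

For the next proof we need the following fact [11, Theorem 6.4.9]. Given a bound on the size of the individual inequalities defining a polyhedron, a linear function can be optimized over it exactly by a deterministic polynomial-time algorithm that accesses the polyhedron only through a separation oracle.

**Theorem 5.4** *There is a promise-preserving polynomial-time reduction from* UniqueEOPL *to* UniqueAVI.

**Proof.** Use the circuit $O$ of Lemma 2.3 as the oracle. The integer functions $\Gamma_j/h^2$ are then computed by Boolean circuits of polynomial size. Apply Lemma 4.1 to each of them, concatenate the programs and complete the result. Choose $W\ge8n\kappa$ so that it bounds all coefficients in the resulting representations of the $\hat\Gamma_j$.

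By Lemma 4.2 (a), each of the $2n$ inequalities in (12) can be expressed by linear inequalities with its own copy of the variables $\bar y$. We thus obtain $X$ in the form (2), together with $M$ and $q$, in polynomial time. If the given instance has no violations, then $M$ is coherently oriented on $X$ by Lemma 2.3 (c) and Proposition 5.1 (a).

It remains to convert an answer (A1) or (A2) into an answer to the given instance, also when $O$ is not the oracle of a line. A point $w$ solves AVI$(X,M,q')$ if and only if it belongs to $X$ and minimizes the linear function with coefficient vector $Mw+q'$ over $X$. We verify the answer in this way, using the procedure of Lemma 5.2, and record all queries to $O$. In case (A1) we also query $(T,a)$, where $a$ is a label nearest to the first block of $Cx$.

If the record has at least $2^m$ entries, we have enough time to test all labels at index $T$. One of them is accepted, and Lemma 2.3 (b) applies. Otherwise consider the pairs known to be accepted. These are $(0,v_0)$, the queries with positive answers, and the returned labels with their indices. If two of them have the same index and different labels, Lemma 2.3 (b) applies again.

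In the remaining case we define a line $v$. At an index with a known accepted label we take that label. At any other index we take a label that was not queried there. The oracle of $v$ agrees with $O$ on all recorded queries.

Let $X_v$ be the set (12) formed with the oracle of $v$ and with the same function $g$. It is a polyhedron by Lemma 4.2 (b). The verification runs identically for $X$ and $X_v$, so the answer is also valid for $X_v$. By Proposition 5.1 and Theorem 2.1, it is of type (A1), and $a=v_T$. Hence the recorded query $(T,a)$ was answered positively, and Lemma 2.3 (b) gives the desired answer. $\square$

## 6 Membership and Completeness

**Theorem 6.1** *There is a promise-preserving polynomial-time reduction from* UniqueAVI *to* UniqueEOPL.

**Proof.** The normal map $N$ can be evaluated exactly in polynomial time by convex quadratic programming [15]. Call a pair $z\ne z'$ with $N(z)=N(z')$ a *collision*; it gives an answer (A2). We shall follow the preimage of a segment that ends at $-q$.

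*Choice of the segment.* The map $N$ is affine on the sum of each face of $X$ and its normal cone. Vertex and facet complexity of polyhedra are polynomially related [20, Theorem 10.2]. Hence there is a finite family $\mathcal H$ of hyperplanes such that $N$ is affine on each region of $\mathcal H$, and each hyperplane and each affine piece has polynomial size. We use only these size bounds and do not compute $\mathcal H$. Let $\Lambda\ge1$ now denote a moderate bound on the Lipschitz constants of all pieces and of the inverses of the nonsingular ones.

Let $\mathcal F_1$ consist of the images, under all pieces, of the hyperplanes in $\mathcal H$. Let $\mathcal F_2$ consist of the images of the nonempty intersections of two distinct hyperplanes. The members of $\mathcal F_1$, and the affine hulls of $-q$ with members of $\mathcal F_2$, are proper affine subspaces of polynomial size. The same holds for their preimages under nonsingular pieces. For a sufficiently small moderate $\tau$, the point $z_0:=(\tau,\tau^2,\dots,\tau^d)$ avoids these preimages and all hyperplanes in $\mathcal H$.

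Compute the piece at $z_0$ by interpolation. If it is singular, we obtain a collision. Otherwise put

$$y(t):=(1-t)N(z_0)-tq .$$

For $t<1$, the point $y(t)$ lies in no member of $\mathcal F_2$. It lies in a given member of $\mathcal F_1$ for at most one value of $t$, and this value has polynomial size. We can therefore compute $t^*\in(0,1)$ of polynomial size such that $y(t)$ avoids all members of $\mathcal F_1$ for $t^*\le t<1$.

The distance between $y([0,t^*])$ and the members of $\mathcal F_2$ has a moderate lower bound. A point sufficiently close to two distinct hyperplanes of $\mathcal H$ is close to their intersection, up to a moderate factor. It follows that there is a moderate $r>0$ with the following property: if $N(z)\in y([0,t^*])$, then the ball of radius $2r$ about $z$ meets at most one hyperplane of $\mathcal H$.

Put $r':=r/(8d\Lambda^2)$. Divide $y([0,t^*])$ by equally spaced points $y_0,\dots,y_{\bar k}$ at distance at most $r'/\Lambda$ from their neighbours, with $\bar k\ge1$ moderate.

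*One step.* Let $N(z)=y_k$, and let $y'$ be a neighbour of $y_k$ in this sequence. We claim that a preimage of $y'$ or a collision can be found in polynomial time. Interpolate $N$ affinely on each of the $2d$ simplices

$$z\pm re_i+\frac r{4d}\,\mathrm{conv}\{0,e_1,\dots,e_d\}.$$

Any half-space within distance $r/(4d)$ of $z$ contains one of these simplices. So the resulting list contains each of the at most two pieces of $N$ that occur within this distance of $z$, together with a simplex on which it is valid. There are three cases.

(i) One of these pieces is singular. Then its kernel gives a collision inside the simplex.

(ii) There are two pieces $N_1,N_2$ with determinants of opposite sign, and their common hyperplane is within distance $r'$ of $z$. Then $N_2^{-1}N_1$ fixes this hyperplane pointwise and exchanges its sides. Project $z$ onto the hyperplane and move by a positive distance at most $r'$ to the side of $N_1$. This point and its image under $N_2^{-1}N_1$ are within $r/(4d)$ of $z$ and form a collision.

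(iii) Otherwise $N$ agrees, on the ball of radius $r'$ about $z$, with a homeomorphism of $\mathbb R^d$ whose inverse has Lipschitz constant $\Lambda$. Inverting one of the listed maps then gives a preimage of $y'$.

We try these constructions for all listed maps, all pairs of them and both sides, and we check the results by evaluating $N$. A preimage is retained only if its size is within a fixed polynomial bound, chosen to cover $z_0$ and the preimages of all $y_k$ under nonsingular pieces. This proves the claim.

At $k=\bar k$, the point $z$ lies on no hyperplane of $\mathcal H$, and we compute its piece $N_1$. If $N_1$ is singular, we get a collision. Otherwise $N_1^{-1}(y(t))$ meets no hyperplane for $t^*\le t<1$. Hence $N_1^{-1}(-q)$ solves $N(z)=-q$.

*The instance.* A node is a pair $(k,z)$ with $N(z)=y_k$ and with $z$ within the size bound. Encode the nodes uniquely by strings of a fixed length, with $(0,z_0)$ as the zero string. Put $V(k,z):=k$. Let $S$ and $P$ perform the above step forwards and backwards. They return their argument if the step yields a collision or would leave the range $0\le k\le\bar k$. All other strings are fixed by $S$ and $P$ and have potential $0$. If $S(0)=0$, a collision has already been found.

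No answer (UV1) exists, and an answer (UV3) is a collision. An answer (U1) or (UV2) exhibits a step that yields a collision, or two different nodes with the same $k$, or a node with $k=\bar k$. In each case we obtain (A1) or (A2). Finally, if $N$ is injective, there is exactly one node for each $k$, and the instance has no violations. $\square$

Combining Theorems 2.1, 5.4 and 6.1, we arrive at the main result.

**Theorem 6.2** *For feasible sets given in the form (2), the problem* UniqueAVI *is UEOPL-complete. The problem of solving AVI$(X,M,q)$ over such sets, under the promise that $M$ is coherently oriented on $X$, is PromiseUEOPL-complete.*

**Remark 6.3** By Theorem 6.2, a polynomial-time algorithm for coherently oriented problems over the sets (2) would solve every problem in PromiseUEOPL. This includes the $P$-matrix linear complementarity problem and finding the sink of a unique sink orientation given by a circuit [9]. The orientation condition refers to the faces of $X$ itself. We make no assertion about the faces of the polyhedron in the variables $(w,y)$, and the complexity of the case $B'=0$ remains open.

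## References

[1] C.H. Bennett: *Time/space trade-offs for reversible computation.* SIAM Journal on Computing 18, 1989, pp. 766–776.

[2] S.J. Berkowitz: *On some relationships between monotone and non-monotone circuit complexity.* Technical Report, University of Toronto, 1982.

[3] S. Bi, S. Pan and J.-S. Chen: *Nonsingularity conditions for the Fischer-Burmeister system of nonlinear SDPs.* SIAM Journal on Optimization 21, 2011, pp. 1392–1417.

[4] N. Bitansky, O. Paneth and A. Rosen: *On the cryptographic hardness of finding a Nash equilibrium.* In: Proceedings of the 56th IEEE Symposium on Foundations of Computer Science, 2015, pp. 1480–1498.

[5] M. Cao and M.C. Ferris: *A pivotal method for affine variational inequalities.* Mathematics of Operations Research 21, 1996, pp. 44–64.

[6] X. Chen, Y. Li and M. Yannakakis: *Computing a fixed point of contraction maps in polynomial queries.* In: Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

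[7] F. Facchinei, A. Fischer and C. Kanzow: *Regularity properties of a semismooth reformulation of variational inequalities.* SIAM Journal on Optimization 8, 1998, pp. 850–869. Statement numbers refer to the preprint of December 1996.

[8] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani: *The complexity of computing KKT solutions of quadratic programs.* In: Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

[9] J. Fearnley, S. Gordon, R. Mehta and R. Savani: *Unique end of potential line.* Journal of Computer and System Sciences 114, 2020, pp. 1–35.

[10] D. Gale and H. Nikaidô: *The Jacobian matrix and global univalence of mappings.* Mathematische Annalen 159, 1965, pp. 81–93.

[11] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, Berlin, 1988.

[12] C. Hertrich and G. Loho: *Neural networks and (virtual) extended formulations.* Preprint, 2024.

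[13] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis: *Exponential lower bounds for finding Brouwer fixed points.* Journal of Complexity 5, 1989, pp. 379–416.

[14] P. Hubáček and E. Yogev: *Hardness of continuous local search: Query complexity and cryptographic lower bounds.* SIAM Journal on Computing 49, 2020, pp. 1128–1172.

[15] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan: *The polynomial solvability of convex quadratic programming.* USSR Computational Mathematics and Mathematical Physics 20, 1980, pp. 223–228.

[16] L. Lovász: *Submodular functions and convexity.* In: *Mathematical Programming: The State of the Art,* Springer-Verlag, Berlin, 1983, pp. 235–257.

[17] J. Ma and D. Sun: *The Aubin property for generalized equations over $C^2$-cone reducible sets.* arXiv:2509.14194, 2025 (revised 2026).

[18] J.J. Moré and W.C. Rheinboldt: *On P- and S-functions and related classes of n-dimensional nonlinear mappings.* Linear Algebra and its Applications 6, 1973, pp. 45–68.

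[19] S.M. Robinson: *Normal maps induced by linear transformations.* Mathematics of Operations Research 17, 1992, pp. 691–714.

[20] A. Schrijver: *Theory of Linear and Integer Programming.* John Wiley and Sons, Chichester, 1986.

[21] M.J. Todd: *The Computation of Fixed Points and Applications.* Springer-Verlag, Berlin, 1976.
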